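# Thresholding the kernelized shapelets: A short proof of the risk bound for local features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ensembles of classifiers that score an object by its best-matching local pattern. Suehiro et al. (2017) proved a margin bound for such ensembles that is logarithmic in the number of local patterns. Their proof estimates a maximum of Gaussian quadratic forms indexed by the cells of overlaid Voronoi diagrams. We show that neither the quadratic forms nor the diagrams are needed. A bounded classifier is an average of its thresholded versions, and these can be counted by sorting the sample. The resulting proof is a few lines long, has explicit constants, and does not use the kernel structure. We also prove the margin estimate of the dimension in the theorem with its original linear dependence, which needs a factor of 2.

## 1 Introduction

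Many objects are recognized by one small part. A time series, for example, can often be classified by how well some window of it matches a short template, called a *shapelet* (Ye and Keogh, 2009). The corresponding feature is a maximum of $Q$ similarity scores, one for each window. The general-purpose Rademacher bound for maxima loses a factor of $Q$, which is too much for long series.

Suehiro et al. (2017) obtained a bound of order $\sqrt{d^*\log(mQ)/m}$ instead, where $m$ is the sample size and $d^*$ is a data-dependent VC dimension. They pass from Rademacher to Gaussian complexity and split the class according to which windows attain the maxima. They then bound a maximum of Gaussian quadratic forms by diagonalizing kernel matrices and computing moment generating functions. Finally, they count the pieces through Voronoi diagrams and a dual hyperplane arrangement.

In this paper, we give a simpler proof. The dimension $d^*$ governs comparisons between all patterns in the sample, including patterns from *different* instances. The original argument needs only comparisons within an instance, which locate the maximum. Using all of them, we learn the order in which a classifier puts the instances. Once this order is known, a threshold can cut the sample in only $m+1$ ways, and the problem reduces to a finite set of sign vectors.

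### 1.1 Related work

The bound reappears in Suehiro et al. (2018, 2020) in the language of multiple-instance learning. Those versions estimate $d^*$ by the square of an inverse margin. We prove the stronger, linear estimate of the 2017 version.

The Gaussian computation in the original proof could be replaced by the inequality of Maurer et al. (2014) for unions of classes. That route keeps the splitting into linear pieces and relies on concentration for suprema of random processes. Our complexity estimate needs neither.

Writing a bounded function as an average of its level sets is a classical device in the theory of VC-major classes (Dudley, 1987). Baraud (2016) combines it with the lemmas of Massart and Sauer, as we do. Our contribution is to notice that $d^*$ controls the level sets, so that this device proves the theorem.

Sabato and Tishby (2012) apply thresholding and Sauer's lemma to maxima over bags in order to bound their pseudo-dimension. Together with chaining, this handles the linear kernel, but the pseudo-dimension is not bounded in terms of $d^*$ in general. They also give a norm-based bound, which has additional logarithmic factors and is incomparable with the one studied here.

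## 2 Preliminaries

We keep the notation of Suehiro et al. (2017). An instance is a sequence $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(Q)})$ of *patterns* from a set $\mathcal P\subseteq\mathbb R^\ell$. The sample $S=((\mathbf x_i,y_i))_{i\in[m]}$ consists of $m$ independent draws from a distribution $D$, with labels in $\{-1,1\}$. We write $\mathcal P_S$ for the set of patterns occurring in $S$, so $|\mathcal P_S|\le mQ$.

Let $\Phi$ be the feature map of a kernel, with values in a real Hilbert space $\mathbb H$. For a nonempty set $U\subseteq\mathbb H$, fixed before the sample is drawn, put

$$
h_{\mathbf u}(\mathbf x)=\max_{j\in[Q]}\langle \mathbf u,\Phi(\mathbf x^{(j)})\rangle,
\qquad H_U=\{h_{\mathbf u}\mid \mathbf u\in U\}.
$$

The hypotheses are the finite convex combinations $g\in\mathrm{conv}(H_U)$. With $\mathrm{sign}(0)=1$, the risk and the empirical margin loss are

$$
\mathcal E_D(g)=\Pr_{(\mathbf x,y)\sim D}[\mathrm{sign}(g(\mathbf x))\ne y],
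\qquad
\mathcal E_\rho(g)=\frac1m\,|\{i\mid y_ig(\mathbf x_i)<\rho\}|.
$$

We make the usual measurability assumptions on suprema.

**Example: Time series.** For a series of length $L$, the patterns are its $Q=L-\ell+1$ windows of length $\ell$. If $\mathbf u=\Phi(\mathbf s)$, then $h_{\mathbf u}$ is the kernel similarity between the shapelet $\mathbf s$ and the window that matches it best.

## 3 Risk bounds of the hypothesis classes

**Definition 1.** The empirical Rademacher complexity of a class $H$ is

$$
\mathfrak R_S(H)=\frac1m\,\mathrm E_{\boldsymbol\sigma}\sup_{h\in H}\sum_{i=1}^m\sigma_ih(\mathbf x_i),
$$

where $\boldsymbol\sigma$ is uniform on $\{-1,1\}^m$.

We use three textbook facts, all of which can be found in Mohri et al. (2012).

**Lemma 1** (Margin bound; Koltchinskii and Panchenko, 2002; Mohri et al., 2012, Corollary 6.1). *Fix a class $H$ of real-valued functions, $\rho>0$ and $0<\delta<1$. With probability at least $1-\delta$, every $g\in\mathrm{conv}(H)$ satisfies*

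$$
\mathcal E_D(g)\le\mathcal E_\rho(g)+\frac2\rho\,\mathfrak R_S(H)+3\sqrt{\frac{\ln(2/\delta)}{2m}}.
$$

**Lemma 2** (Massart, 2000). *If $\emptyset\ne T\subseteq\{-1,1\}^m$, then $\mathrm E_{\boldsymbol\sigma}\max_{\mathbf b\in T}\langle\boldsymbol\sigma,\mathbf b\rangle\le\sqrt{2m\ln|T|}$.*

**Lemma 3** (Sauer, 1972). *A class of binary functions on $N$ points with VC dimension at most $d$ has at most $(N+1)^d$ members.*

### 3.1 Main theorem

Let

$$
\Phi_{\rm diff}=\{\Phi(\mathbf z)-\Phi(\mathbf z')\mid \mathbf z,\mathbf z'\in\mathcal P_S,\ \mathbf z\ne\mathbf z'\},
$$

and let $d^*=d^*_{\Phi,S}$ be the VC dimension of $\{\mathbf v\mapsto\mathrm{sign}\langle\mathbf u,\mathbf v\rangle\mid\mathbf u\in U\}$ on $\Phi_{\rm diff}$.

The last part of the theorem involves one more parameter. The hyperplanes orthogonal to the nonzero members of $\Phi_{\rm diff}$ cut $\mathbb H$ into open regions, whose closures are called *cells*. For a cell $I$, let $V_I\subseteq\Phi_{\rm diff}$ be a minimal set with $I=\{\mathbf u\mid\langle\mathbf u,\mathbf v\rangle\ge0\text{ for all }\mathbf v\in V_I\}$. Put

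$$
\mu^*=\min_I\ \sup_{\mathbf u\in I\cap U}\ \min_{\mathbf v\in V_I}\langle\mathbf u,\mathbf v\rangle,
$$

where $I$ ranges over the cells that meet $U$.

**Theorem 1.** *Assume that $\|\Phi(\mathbf z)\|\le R$ on $\mathcal P$ and $\|\mathbf u\|\le\Lambda$ on $U$. Fix $\rho>0$ and $0<\delta<1$. With probability at least $1-\delta$, every $g\in\mathrm{conv}(H_U)$ satisfies*

$$
\mathcal E_D(g)\le\mathcal E_\rho(g)+\frac{6R\Lambda}{\rho}\sqrt{\frac{d^*\ln(mQ)}{m}}+9\sqrt{\frac{\ln(4/\delta)}{m}}.\tag{1}
$$

*Moreover:*

*(i) If $\Phi$ is the identity, then $d^*$ may be replaced by $\ell$.*

*(ii) If $\langle\Phi(\mathbf s),\Phi(\mathbf z)\rangle=\varphi(\|\mathbf s-\mathbf z\|_2)$ with $\varphi$ nonincreasing, and $U\subseteq\{\Phi(\mathbf s)\mid\mathbf s\in\mathbb R^\ell\}$, then $d^*$ may be replaced by $\ell$.*

*(iii) For any kernel, if $\mu^*>0$ then $d^*\le2R\Lambda/\mu^*$.*

This is Theorem 1 of Suehiro et al. (2017) with explicit constants. Their statement has no factor 2 in (iii), and has $\log(1/\delta)$ inside an $O(\cdot)$. The factor 2 is necessary and does not affect the order of the risk bound. Inequality (1) implies the $\log(1/\delta)$ form except in a degenerate case with $\delta\to1$, where that form is false. Section 5.4 verifies both points.

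### 3.2 Proof

**Definition 2.** The *comparison table* of a function $f:\mathcal P\to\mathbb R$ is the map

$$
(\mathbf z,\mathbf z')\mapsto\mathrm{sign}(f(\mathbf z)-f(\mathbf z'))
$$

on ordered pairs of distinct patterns in $\mathcal P_S$. For a class $F$, let $d_S(F)$ be the VC dimension of its set of comparison tables.

For $F=\{\langle\mathbf u,\Phi(\cdot)\rangle\mid\mathbf u\in U\}$ we have $d_S(F)=d^*$. The following lemma is the heart of the proof.

**Lemma 4.** *Let $\psi$ be nondecreasing, and suppose that the functions in*

$$
H=\Big\{\mathbf x\mapsto\psi\Big(\max_{j\in[Q]}f(\mathbf x^{(j)})\Big)\ \Big|\ f\in F\Big\}
$$

*take values in $[-B,B]$. If $mQ\ge2$ and $d\ge\max\{1,d_S(F)\}$, then*

$$
\mathfrak R_S(H)\le B\sqrt{\frac{8d\ln(mQ)}{m}}.
$$

**Proof.** Let $T$ be the set of sign vectors $(\mathrm{sign}(h(\mathbf x_i)-t))_{i\in[m]}$ with $h\in H$ and $t\in\mathbb R$. Since $a=\frac12\int_{-B}^B\mathrm{sign}(a-t)\,dt$ for $|a|\le B$, every $h\in H$ satisfies

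$$
\sum_i\sigma_ih(\mathbf x_i)=\frac12\int_{-B}^B\sum_i\sigma_i\,\mathrm{sign}(h(\mathbf x_i)-t)\,dt\ \le\ B\max_{\mathbf b\in T}\langle\boldsymbol\sigma,\mathbf b\rangle.\tag{2}
$$

There are fewer than $(mQ)^2$ ordered pairs of distinct patterns, so by Lemma 3 there are at most $(mQ)^{2d}$ comparison tables. The table of $f$ tells us how to sort the instances by $\max_jf(\mathbf x_i^{(j)})$, with ties broken by index. In this order $h$ is nondecreasing, so each of its sign vectors is one of the $m+1$ vectors $(-1,\dots,-1,1,\dots,1)$. Hence

$$
|T|\le(m+1)(mQ)^{2d}\le(mQ)^{4d}.
$$

Take the supremum over $h$ in (2), then the expectation, and apply Lemma 2. ∎

Lemmas 1 and 4 already give (1) whenever $d^*\ge1$. The next two lemmas supply the dimension estimates for (i)–(iii); the first of them is standard. The last lemma treats $d^*=0$, where the middle term of (1) vanishes. Their proofs are in Section 5.

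**Lemma 5.** *If the affine functions $L_k(\mathbf w)=\langle\mathbf w,\mathbf v_k\rangle+b_k$, $k\in[r]$, realize all $2^r$ sign patterns, then $\mathbf v_1,\dots,\mathbf v_r$ are linearly independent.*

**Lemma 6.** *Under the norm bounds of Theorem 1, if $\mu^*>0$ then $d^*\le2R\Lambda/\mu^*$.*

**Lemma 7.** *Let $G=\{\mathrm{sign}\circ g\mid g\in\mathrm{conv}(H_U)\}$. If $d^*=0$, then $\mathfrak R_S(G)\le4/\sqrt m$.*

**Proof of Theorem 1.** We may assume $m\ge2$, since otherwise the last term of (1) exceeds 1. Apply Lemma 1 to $H_U$ with margin $\rho$ and to $G$ with margin 1, each with confidence parameter $\delta/2$. With probability at least $1-\delta$ both conclusions hold. Fix such a sample.

If $d^*\ge1$, use Lemma 4 with $F=\{\langle\mathbf u,\Phi(\cdot)\rangle\mid\mathbf u\in U\}$, $\psi(t)=t$, $B=R\Lambda$ and $d=d^*$. Since $2\sqrt8<6$, the first conclusion gives (1).

If $d^*=0$, use Lemma 7 and $\mathcal E_1(\mathrm{sign}\circ g)\le\mathcal E_\rho(g)$. The second conclusion gives

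$$
\mathcal E_D(g)\le\mathcal E_\rho(g)+\frac8{\sqrt m}+3\sqrt{\frac{\ln(4/\delta)}{2m}}\le\mathcal E_\rho(g)+9\sqrt{\frac{\ln(4/\delta)}m}.
$$

In case (i), Lemma 5 shows that $d^*\le\ell$.

In case (ii), let $F$ consist of the functions $f_{\mathbf s}(\mathbf z)=-\|\mathbf s-\mathbf z\|_2^2$ with $\Phi(\mathbf s)\in U$, and let $\psi(t)=\varphi(\sqrt{-t})$ for $t\le0$. The class in Lemma 4 is then $H_U$. Each difference

$$
f_{\mathbf s}(\mathbf z)-f_{\mathbf s}(\mathbf z')=2\langle\mathbf s,\mathbf z-\mathbf z'\rangle+\|\mathbf z'\|_2^2-\|\mathbf z\|_2^2
$$

is affine in $\mathbf s\in\mathbb R^\ell$. So $d_S(F)\le\ell$ by Lemma 5, and Lemma 4 applies with $d=\ell$.

Part (iii) is Lemma 6. ∎

## 4 Conclusion

The risk bound for kernelized shapelets rests on two properties of the base classifiers: they are bounded, and they sort the sample in few ways. The argument therefore also covers similarities that are not kernels. For example, consider the negative Euclidean distance, with patterns and shapelets in a set of diameter $B$. Taking $\psi(t)=-\sqrt{-t}$ in the proof of (ii) bounds the Rademacher complexity by $B\sqrt{8\ell\ln(mQ)/m}$ for $mQ\ge2$.

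## 5 Supplemental material

### 5.1 Proof of Lemma 5

Suppose that $\sum_kc_k\mathbf v_k=0$ is a nontrivial relation. After negating it if necessary, some $c_k$ is positive. The function $\sum_kc_kL_k$ is constant. Evaluating it at a point where $L_k\ge0$ exactly when $c_k>0$ shows that the constant is nonnegative. The opposite sign pattern shows that it is negative, a contradiction. ∎

### 5.2 Proof of Lemma 6

We may assume that $\Phi_{\rm diff}$ has a nonzero member, since otherwise $d^*=0$. Fix $0<\mu<\mu^*$. Choose a cell $I$ and a point $\mathbf u\in I\cap U$ with $\langle\mathbf u,\mathbf v\rangle\ge\mu$ for all $\mathbf v\in V_I$. Then $\mathbf u$ is interior to $I$. Viewed as a linear functional, each nonzero member of $\Phi_{\rm diff}$ does not change sign on $I$ and is nonzero at $\mathbf u$.

If $\mathbf w$ is orthogonal to $V_I$, then $\pm\mathbf w\in I$, so $\mathbf w$ is orthogonal to $\Phi_{\rm diff}$. Thus $\Phi_{\rm diff}$ lies in the span of $V_I$, and Lemma 5 gives $d^*\le|V_I|$.

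To bound $|V_I|$, we sort again. List the distinct points of $\Phi(\mathcal P_S)$ as $\mathbf p_1,\dots,\mathbf p_N$ in increasing order of $\langle\mathbf u,\mathbf p_k\rangle$. The *steps* $\mathbf p_{k+1}-\mathbf p_k$ are nonnegative on $I$, and each $\mathbf v\in V_I$ is a sum of consecutive steps. We claim that no step is used by two members of $V_I$.

Fix $\mathbf v\in V_I$. By minimality, some point violates the constraint of $\mathbf v$ and satisfies all the others. On the segment from that point to $\mathbf u$ there is a point where $\mathbf v$ vanishes and all other members of $V_I$ are positive. So no other member is a multiple of $\mathbf v$, and $I$ contains a nonempty relatively open subset of $\mathbf v^\perp$. On this subset the steps of $\mathbf v$ are nonnegative and sum to zero, so they all vanish. They are therefore nonzero multiples of $\mathbf v$, which proves the claim.

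It follows that

$$
d^*\mu\le|V_I|\,\mu\le\sum_{\mathbf v\in V_I}\langle\mathbf u,\mathbf v\rangle\le\langle\mathbf u,\mathbf p_N-\mathbf p_1\rangle\le2R\Lambda.
$$

Let $\mu$ increase to $\mu^*$. ∎

### 5.3 Proof of Lemma 7

If $d^*=0$, there is only one comparison table. After renumbering the instances, every $h\in H_U$ is nondecreasing along the sample, and hence so is every $g\in\mathrm{conv}(H_U)$. Put $W_k=\sum_{i\le k}\sigma_i$. Then $\sum_i\sigma_i\,\mathrm{sign}(g(\mathbf x_i))=W_m-2W_k$ for some $0\le k\le m$. We have $\mathrm E\,W_m=0$, and Doob's maximal inequality gives $\mathrm E\max_kW_k^2\le4\,\mathrm E\,W_m^2=4m$. Therefore $m\,\mathfrak R_S(G)\le2\,\mathrm E\max_k|W_k|\le4\sqrt m$. ∎

### 5.4 The constants in the original statement

**The factor 2 in (iii).** Take $\mathcal P=U=[-1,1]$, $\Phi(z)=z^3$ and $\mathcal P_S=\{-1,1\}$. Then $R=\Lambda=1$, $\Phi_{\rm diff}=\{-2,2\}$, $\mu^*=2$ and $d^*=1$. So (iii) holds with equality, and $d^*\le R\Lambda/\mu^*$ fails.

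**The confidence term.** If $\delta\le1/2$, then $\ln(4/\delta)\le3\ln(1/\delta)$. For larger $\delta$, we may assume $\rho\le R\Lambda$, since otherwise $\mathcal E_\rho(g)=1$. The middle term of (1), with $d^*$ or with $\ell$, is then either zero or at least $6\sqrt{(\ln2)/m}$. In the latter case it absorbs the contribution of $\ln4$ at the cost of a constant factor. Thus (1) gives

$$
\mathcal E_D(g)\le\mathcal E_\rho(g)+O\left(\frac{R\Lambda\sqrt{d^*\log(mQ)}}{\rho\sqrt m}+\sqrt{\frac{\log(1/\delta)}m}\right)
$$

unless the middle term is zero and $\delta$ tends to 1.

In that case no absolute constant works. Take $Q=1$, $\mathcal P=\{1\}$, $\Phi$ the identity, $U=\{-1,1\}$, $\rho=1$, uniformly random labels and $m$ odd. Then $d^*=0$. On every sample, the constant hypothesis $g$ that predicts the majority label has $\mathcal E_D(g)-\mathcal E_\rho(g)\ge1/(2m)$, whereas $\sqrt{\log(1/\delta)/m}\to0$ as $\delta\to1$.
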